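# Sharp bounds on the stabilizing noise intensities of multi-dimensional stochastic systems driven by a symmetric pure-jump Lévy process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu and Shen recently gave conditions under which strong symmetric $\alpha$-stable noise, $1<\alpha<2$, stabilizes a multi-dimensional system. This article determines how much of that effect survives for a symmetric pure-jump Lévy noise of which only the Blumenthal–Getoor index is known. Under a cone condition on the noise coefficient and a moment condition on the large jumps, we find the exact range of the upper logarithmic density of the intensities that stabilize all admissible systems, almost surely or in $p$th moment, $0<p<1$. For linear noise coefficients in dimension $n$, the critical index is $2-1/n$. Above it, if the noise has a finite moment of some positive order, every invertible real-diagonalizable noise matrix stabilizes every Lipschitz drift vanishing at the origin, almost surely and at suitable intensities. For each $0<\alpha<2-1/n$, we construct a Lévy measure comparable to the $\alpha$-stable one and a positive definite noise matrix for which no intensity stabilizes even the zero drift.

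## 1. Introduction

Multiplicative Brownian noise can stabilize an unstable differential equation (see, e.g., Appleby et al. [3], Mao [11]). When the noise coefficient points nearly along the state, every sufficiently large intensity works, so the noise needs no tuning.

Stability under jump noise has also been studied widely (see, e.g., Applebaum and Siakalli [1, 2], Bao and Yuan [4]). For instance, Chao et al. [7] obtained necessary and sufficient conditions for scalar linear equations with square integrable jumps. Zhang, Liu and Shen [15] treated multi-dimensional stochastic systems (MSSs) driven by a symmetric $\alpha$-stable process with $1<\alpha<2$. They proved almost sure exponential stability, and $p$th moment exponential stability for small $p$, when the noise is strong and close enough to radial. In the scalar case their criterion holds at every large intensity. Zhang [14] considered skewed stable noise with sampled scalar feedback.

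The computations in [14, 15] use the exact form of the stable law. This raises the question of how far the conclusion extends to other noises whose small jumps have the same activity, measured by the Blumenthal–Getoor index $\beta$. We give two answers for symmetric pure-jump noise. Throughout, $p=0$ stands for almost sure stability, and the noise has a finite $p$th moment (a logarithmic moment if $p=0$).

The first answer concerns the class of systems in [15], where the noise coefficient lies in a cone of half-angle $\theta$ about the radial line. If $(2-p)\cos^2\theta>1$, there is a critical index $s=s(p,\theta)$ such that the intensities stabilizing the whole class have upper logarithmic density $d$ with
$$
\frac{(\beta-s)^+}{2-s}\le d\le \min\Big\{1,\frac{(\beta-p)^+}{s-p}\Big\}. \tag{1.1}
$$
Every value in this range occurs (Theorems 4.1 and 5.1). For almost sure stability of scalar equations, $s=1$. Thus any such noise of index $\beta>1$ stabilizes on a set of upper density at least $\beta-1$, and nothing more can be guaranteed.

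The second answer concerns linear noise coefficients, where the failures in different coordinates can cover all intensities. For invertible real-diagonalizable $n\times n$ noise matrices, and noise with a finite moment of some positive order, stabilizing intensities always exist when $\beta>2-1/n$. They need not exist when $0<\beta<2-1/n$, even if the Lévy density lies between two constant multiples of the stable one (Theorems 6.1 and 6.2). So the threshold $1$ of [15] moves to $2-1/n$. The endpoint is not treated.

The methods have classical roots. For $p=\theta=0$, the Lyapunov exponent is the minimum on a circle of a subharmonic function of order $\beta/2$. The upper bound in (1.1) is then essentially Barry's form [5] of the $\cos\pi\rho$ theorem, whose sharpness is due to Hayman [10]. From that theory we borrow Denjoy's device of integrating against a power [9], and the idea of building examples from alternating growth rates. The lower bound uses the exponential representation of complete Bernstein functions (see Schilling et al. [13, Chapter 6]). For $p=0$ these tools apply directly. The main difficulty is that for $p>0$ the relevant kernel is no longer harmonic. Lemmas 4.1 and 4.2 supply the missing structure. The case $p,\theta>0$ is also what allows nonlinear drifts in Theorem 6.1.

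Section 2 fixes notation and assumptions. Section 3 reduces the stability problem to one integral. Section 4 proves the density bounds, and Section 5 shows that they are optimal. Section 6 establishes the threshold $2-1/n$. Section 7 revisits the numerical example of [15].

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $C$ denotes positive constants that may change from line to line, and $F\asymp G$ means $C^{-1}G\le F\le CG$.

Let $Z$ be a real Lévy process with
$$
\mathbb E e^{iuZ_t}=\exp\Big(-t\int(1-\cos uz)\,\nu(dz)\Big),
$$
where $\nu\neq0$ is a symmetric Lévy measure. Its compensated jump measure is $\widetilde N$, and $\mathcal E$ denotes the stochastic exponential.

**Definition 2.1.** The Blumenthal–Getoor index of $Z$ is
$$
\beta=\inf\Big\{\xi>0:\int_{|z|\le1}|z|^\xi\nu(dz)<\infty\Big\}=\limsup_{R\to\infty}\frac{\log\nu(|z|>1/R)}{\log R}.
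$$
The upper logarithmic density of a measurable set $S\subset(0,\infty)$ is
$$
\overline{\operatorname{dens}}\,S=\limsup_{R\to\infty}\frac1{\log R}\int_{S\cap[1,R]}\frac{d\sigma}{\sigma}.
$$
When the limit exists, it is called the logarithmic density.

For an intensity $\sigma>0$, we study the MSS
$$
dy(t)=f(y(t))\,dt+\sigma g(y(t-))\,dZ_t,\qquad y(0)=y_0\in\mathbb R^n. \tag{2.1}
$$
Fix $p\in[0,1)$ and $\theta\in[0,\pi/2)$, and put $c=\cos\theta$. Let $V_p(r)=(r^p-1)/p$ for $p>0$, and $V_0=\log$.

**Assumption 2.1.** The maps $f,g$ are globally Lipschitz, $g(0)=0$, and $|f(y)|\le L_f|y|$.

**Assumption 2.2.** For all $y$, $|g(y)|\le|y|$ and $|y^\top g(y)|\ge c|y|^2$. If $n=1$, we take $\theta=0$ here.

**Assumption 2.3.** $\int_{|z|>1}V_p(|z|)\,\nu(dz)<\infty$.

Assumption 2.1 gives a unique global solution. Assumption 2.2 consists of the two bounds on the noise coefficient used in the proofs of [15], with $L_g=\sigma^2$ and $\rho_1=\sigma^2c^2$.

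**Definition 2.2.** Let
$$
\lambda_0=\limsup_{t\to\infty}\frac1t\log|y(t)|,\qquad \lambda_p=\limsup_{t\to\infty}\frac1{pt}\log\mathbb E|y(t)|^p\quad(p>0).
$$
MSS (2.1) is almost surely exponentially stable if $\lambda_0<0$ a.s. for every $y_0$. It is $p$th moment exponentially stable if $\lambda_p<0$ for every $y_0$.

For $|\mu|\le r$, define
$$
K(\mu,r;x)=\frac12\sum_\pm V_p\Big(\sqrt{1\pm2\mu x+r^2x^2}\Big).
$$
Since $u\mapsto V_p(\sqrt u)$ is increasing and strictly concave, $K$ increases with $r$ and, for $x\ne0$, strictly decreases with $|\mu|$. The same concavity argument appears in Birindelli et al. [6, Lemma 3.3]. Put
$$
k(x)=K(c,1;x),\qquad \omega(x)=K(0,1;x),
$$
$$
\Psi(\sigma)=\int k(\sigma z)\,\nu(dz),\qquad h(\sigma)=\int\omega(\sigma z)\,\nu(dz).
$$
Then $k\le\omega$ and $k\sim\omega\sim V_p$ at $+\infty$. At $0$,
$$
\omega(x)\sim\tfrac12x^2,\qquad k(x)=-\kappa x^2+O(x^4),\qquad \kappa=\tfrac12\big((2-p)c^2-1\big). \tag{2.2}
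$$
Under Assumption 2.3, $-\infty\le\Psi\le h<\infty$, the function $h$ increases to infinity, and
$$
\limsup_{R\to\infty}\frac{\log h(R)}{\log R}=\max\{\beta,p\}. \tag{2.3}
$$
Indeed, for $R\ge1$ we have $h(R)\ge C^{-1}\max\{\omega(R),\nu(|z|>1/R)\}$. Conversely, the jumps with $|z|>1$ contribute $O(\omega(R))$. For the others, use $\omega(x)\le C|x|^\xi$, valid for each $\xi\in(p,2]$.

Let $Q=\{\Re w>0,\ \Im w>0\}$. We need the classical Schwarz formula for the half-plane, written in the variable $w^2$.

**Lemma 2.1.** Let $H$ be holomorphic in $Q$, continuous up to $i(0,\infty)$, and real there. Suppose that either $\Im H$ is bounded, or $H$ is continuous on $\overline Q$ with $|H(w)|\le C|w|$. Then, for $w,w'\in Q\cup i(0,\infty)$,
$$
H(w)-H(w')=-\frac2\pi\int_0^\infty\Big(\frac{w^2}{w^2-x^2}-\frac{w'^2}{w'^2-x^2}\Big)\Im H(x)\,\frac{dx}x,
$$
where $\Im H(x)$ is the nontangential limit, which exists for almost every $x$.

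## 3. Worst-case Lyapunov exponents of MSS (2.1)

In this section, we show that $\Psi$ decides stability for the whole class. The scalar linear case is the familiar formula (see, e.g., [7, Section 4]).

Let $|\cdot|_*$ be the norm of an inner product $\langle\cdot,\cdot\rangle_*$. Evaluating at $y=y(u-)$, define the bounded predictable processes
$$
a_u=\frac{\langle y,f(y)\rangle_*}{|y|_*^2},\qquad \mu_u=\frac{\langle y,g(y)\rangle_*}{|y|_*^2},\qquad r_u=\frac{|g(y)|_*}{|y|_*}.
$$
When $y(u-)=0$, set $a_u=0$ and $\mu_u=r_u=1$. Let $J_u(z)=(1+2\sigma\mu_uz+\sigma^2r_u^2z^2)^{1/2}$.

**Lemma 3.1.** Under Assumptions 2.1 and 2.3,
$$
|y(t)|_*=|y_0|_*\exp\Big(\int_0^ta_u\,du+\sigma\int_0^t\mu_u\,dZ_u\Big)\prod_{u\le t}J_u(\Delta Z_u)e^{-\sigma\mu_u\Delta Z_u}. \tag{3.1}
$$
If $p>0$, then $M_t=\int_0^t\!\int(J_u(z)^p-1)\widetilde N(du,dz)$ is a local martingale, and
$$
|y(t)|_*^p=|y_0|_*^p\,\mathcal E(M)_t\exp\Big(p\int_0^t\Big[a_u+\int K(\mu_u,r_u;\sigma z)\,\nu(dz)\Big]du\Big). \tag{3.2}
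$$

*Proof.* Integration by parts gives
$$
d|y|_*^2=|y(t-)|_*^2\big(2a\,dt+2\sigma\mu\,dZ+\sigma^2r^2\,d[Z]\big).
$$
Since $[Z]=\sum(\Delta Z)^2$, the Doléans-Dade formula [12, Chapter II] yields (3.1). Hence $|y|_*^p/|y_0|_*^p$, for $y_0\ne0$, is the stochastic exponential of
$$
p\int a\,du+p\sigma\int\mu\,dZ+\sum\big(J(\Delta Z)^p-1-p\sigma\mu\Delta Z\big).
$$
We have $|J^p-1|\le C\min\{|z|,|z|^p\}$, so the jumps can be compensated. By the symmetry of $\nu$, the last display equals $M$ plus the exponent in (3.2). That exponent is continuous and of finite variation, which gives (3.2). ∎

**Theorem 3.1.** Under Assumptions 2.1–2.3, $\lambda_p\le L_f+\Psi(\sigma)$, almost surely if $p=0$. Equality holds when $f(y)=L_fy$, $g$ is the rotation by $\theta$ in a coordinate plane, and $y_0\neq0$ lies in that plane. For $n=1$, equality holds with $g(y)=y$.

*Proof.* Use the Euclidean norm. Then $a_u\le L_f$ and $c\le|\mu_u|\le r_u\le1$, so $K(\mu_u,r_u;\cdot)\le k$. For $p>0$, the bound follows from (3.2), since $\mathcal E(M)$ is a nonnegative local martingale.

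For $p=0$, let $J^\varepsilon_u\ge J_u$ be obtained by replacing $r_u$ with $1+\varepsilon$. Then (3.1) gives
$$
\log\frac{|y(t)|}{|y_0|}\le t\Big(L_f+\int K(c,1+\varepsilon;\sigma z)\,\nu(dz)\Big)+\int_0^t\!\!\int\log J_u^\varepsilon(z)\,\widetilde N(du,dz).
$$
Moreover, $|\log J_u^\varepsilon(z)-\omega(\sigma z)|\le C_\varepsilon\min\{1,|z|\}$. The last integral is therefore the sum of a centred Lévy process and a martingale with angle bracket $O(t)$. Both are $o(t)$ a.s. Let $t\to\infty$, and then let $\varepsilon\downarrow0$ by monotone convergence.

For the stated linear system, $\mu\equiv c$ and $r\equiv1$. If $p>0$, then $M$ is a Lévy martingale, so $\mathbb E\,\mathcal E(M)_t=1$ by [8, Proposition 8.23]. If $p=0$ and $\Psi(\sigma)>-\infty$, then $\log(|y(t)|/|y_0|)$ is a Lévy process with mean $t(L_f+\Psi(\sigma))$. If $\Psi(\sigma)=-\infty$, the upper bound already gives equality. ∎

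**Remark 3.1.** For $L\in\mathbb R$, put
$$
S(L)=\{\sigma>0:\Psi(\sigma)<L\}.
$$
By Theorem 3.1, $S(-L_f)$ is exactly the set of intensities that stabilize every system satisfying Assumptions 2.1 and 2.2.

If $g(y)=y$ and $\theta=0$, or $g$ is the rotation of $\mathbb R^2$ by $\pm\theta$, then (3.1) gives $\Psi(\sigma)-L_f\le\lambda_p\le\Psi(\sigma)+L_f$ for every admissible $f$ and $y_0\ne0$. The stabilizing set of each such individual system lies between $S(-L_f)$ and $S(L_f)$.

## 4. Density of the stabilizing intensities of MSS (2.1)

In this section, we prove (1.1) under the condition
$$
(2-p)\cos^2\theta>1, \tag{4.1}
$$
that is, $\kappa>0$. Each bound rests on one lemma about the kernel $k$.

**Lemma 4.1.** (i) If $x>0$ and $k(x)\ge0$, then $xk'(x)>pk(x)$.

(ii) Assume (4.1). There is $x_0>0$ such that $k<0$ on $(0,x_0)$, while $k(x)/x^p$ is nonnegative and strictly increasing on $[x_0,\infty)$. The function
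$$
\mathcal M(\xi)=\int_0^\infty k(x)x^{-1-\xi}\,dx,\qquad p<\xi<2,
$$
has a unique zero $s=s(p,\theta)$. It is positive on $(p,s)$ and negative on $(s,2)$, and $\mathcal M'(s)<0$. Moreover,
$$
s(p,0)=1+p,\qquad s(0,\theta)=\frac{\pi}{\pi-2\theta}.
$$
For $\theta>0$ we have $s>1+p$, and $s\to1+p$ as $\theta\downarrow0$.

*Proof.* (i) Let $q_\pm=1\pm2cx+x^2$. We have $q_+>q_->0$, because $q_-=0$ would give $2k(x)=V_p(2)+V_p(0)<0$. Since $k(x)\ge0$, we can write $q_\pm=\rho u_\pm$ with $\rho\ge1$ and $V_p(\sqrt{u_+})+V_p(\sqrt{u_-})=0$.

Put $v_\pm=u_\pm^{p/2-1}$, so that $u_+v_++u_-v_-=2$. Differentiating $k$ and using $4cx=q_+-q_-$, we get
$$
\begin{aligned}
2(1-xk'+pk)&=\sum_\pm(1\pm cx)q_\pm^{p/2-1}\\
&=\rho^{p/2-1}(v_++v_-)-\tfrac14\rho^{p/2}(u_+-u_-)(v_--v_+)\\
&\le1+(v_++v_-)\Big(1-\frac{u_++u_-}4\Big).
\end{aligned}
$$
The last step holds because the middle line decreases in $\rho$. It remains to prove
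$$
\frac{u_++u_-}2+\frac2{v_++v_-}>2. \tag{4.2}
$$
For $p=0$ we have $u_+u_-=1$, and (4.2) reads $X+1/X>2$ with $X=(u_++u_-)/2>1$.

For $p>0$, let $l=2/p-1>1$. Then $u_\pm=(1\pm t)^{l+1}$ and $v_\pm=(1\pm t)^{-l}$ for some $t\in(0,1)$. Set
$$
P=\tfrac12\big((1+t)^l+(1-t)^l\big),\qquad \chi=\tanh(l\operatorname{artanh}t)>t.
$$
The two terms in (4.2) are $P(1+t\chi)$ and $P(1-\chi^2)$. So (4.2) says that $\Phi=2-2/P-\chi(\chi-t)$ is positive. From $(1-t^2)P'=lP(\chi-t)$ and $(1-t^2)\chi'=l(1-\chi^2)$, we obtain
$$
(1-t^2)\Phi'+l(\chi-t)\Phi=l\chi(\chi^2-t^2)+\big[\chi(1-t^2)-lt(1-\chi^2)\big].
$$
The bracket is nonnegative, since
$$
\frac{\chi}{1-\chi^2}=\frac12\sinh(2l\operatorname{artanh}t)\ge\frac l2\sinh(2\operatorname{artanh}t)=\frac{lt}{1-t^2}.
$$
As $\Phi(0)=0$, an integrating factor gives $\Phi>0$ on $(0,1)$.

(ii) The existence of $x_0$ follows from (i), (2.2) and $k(x)\to\infty$. Consequently,
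$$
\frac d{d\xi}\big(x_0^\xi\mathcal M(\xi)\big)=-\int_0^\infty k(x)\log\frac x{x_0}\,\Big(\frac x{x_0}\Big)^{-\xi}\frac{dx}x<0.
$$
Also $\mathcal M(p+)=+\infty$ and $\mathcal M(2-)=-\infty$. This gives the zero and the signs.

For $\theta=0$, the substitution $x=1/v$ yields
$$
2\mathcal M(1+p)=\int_0^\infty\big[V_p(v+1)+V_p(|v-1|)-2V_p(v)\big]dv=0.
$$
Indeed, the integral up to $R$ is the second difference at $R$ of the odd primitive of $V_p(|v|)$, which is $O(R^{p-1})$.

For $p=0$, rotate the contour in $\int_0^\infty\log(1+x^2)x^{-1-\xi}dx=\pi/(\xi\sin\frac{\pi\xi}2)$. This gives
$$
\mathcal M(\xi)=\frac{\pi\cos(\xi(\pi/2-\theta))}{2\xi\sin(\pi\xi/2)}.
$$
The final assertions follow from the strict monotonicity of $k$ in $\theta$ and monotone convergence. ∎

Condition (4.1) is necessary for stabilization of the class. If $\kappa<0$, then (2.2) and (i) give $k\ge0$ everywhere. The same holds for $\kappa=0$ by continuity in $\theta$. In both cases $S(0)$ is empty.

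**Lemma 4.2.** Assume (4.1) and $(p,\theta)\ne(0,0)$. There is a function $W$, holomorphic in $Q$ and continuous on $\overline Q$, such that $\Im W<0$ in $Q$, $|W(w)|\le C\omega(|w|)$, and, for $x>0$,
$$
W(ix)\ge C^{-1}\omega(x),\qquad W(x)=k(x)+e^{-i\pi s/2}m(x)\quad\text{with }m(x)\ge0. \tag{4.3}
$$

*Proof.* If $\theta=0$, take $W(w)=\frac12(V_p(1+w)+V_p(1-w))$ with principal powers. The identity in (4.3) holds with $m(x)=p^{-1}\sin(\pi p/2)((x-1)^+)^p$, and we may pass to Step 4.

Now let $\theta>0$, so that $1+p<s<2$. Put
$$
\zeta=e^{i\pi s/2},\qquad q(w)=1+2cw+w^2,\qquad \mathcal D=q\frac d{dw}-p(c+w).
$$
For $x>0$, let $q_\pm(x)=q(\pm x)$ and
$$
T_\pm(x)=q_\pm(x)^{p/2}\int_0^xv^sq_\pm(v)^{-1-p/2}\,dv.
$$

**Step 1.** We construct $Y$, holomorphic in the upper half-plane and continuous on its closure, with
$$
\mathcal DY=c+w-b(-iw)^s,\qquad Y(0)=0, \tag{4.4}
$$
for a *real* constant $b$. The only singular point of the equation in that half-plane is $w_0=-c+i\sin\theta$.

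If $p=0$, take $b=\sin\theta$. Since $(-iw_0)^s=i$, the right side of (4.4) vanishes at $w_0$, and we simply integrate.

If $p>0$, expand $(-iw)^sq^{-1-p/2}$ in the powers $(w-w_0)^{j-1-p/2}$, $j\ge0$. Integrating termwise and multiplying by $q^{p/2}$ gives a solution of $\mathcal DX=(-iw)^s$ that is holomorphic at $w_0$. It extends to the half-plane, continuously up to the boundary. Integrating $(Xq^{-p/2})'=O(|w|^{s-2-p})$ along rays shows that $X=O(|w|^{s-1})$ at infinity. With $X_0=X(0)$,
$$
X(\pm x)=X_0\,q_\pm(x)^{p/2}\pm\zeta^{\mp1}T_\pm(x).
$$
The function $\big(X(w)-X_0(1+pcw)\big)(-iw)^{-s}/w$ is $O(|w|^{1-s})$ at $0$ and $O(|w|^{-s})$ at infinity. By Cauchy's theorem its integral over $\mathbb R$ vanishes, that is,
$$
X_0(\zeta I_+-\bar\zeta I_-)+\int_0^\infty(T_++T_-)x^{-1-s}dx=0,
$$
where $I_\pm=\int_0^\infty(q_\pm^{p/2}-1\mp pcx)x^{-1-s}dx$. Now $I_++I_-=2p\mathcal M(s)=0$, so $\zeta I_+-\bar\zeta I_-$ is real. The integral of $T_++T_-$ is positive. Hence $X_0$ is real and nonzero, and $Y=(X/X_0-1)/p$ solves (4.4) with $b=-1/(pX_0)$.

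**Step 2.** Define $W(w)=\frac12\big(Y(w)+\overline{Y(-\bar w)}\big)$, which is real on the imaginary axis. Since $\mathcal DV_p(\sqrt q)=c+w$, solving (4.4) from $0$ gives
$$
W(x)=k(x)+\bar\zeta\,m(x),\qquad m=\tfrac b2(T_--T_+).
$$
It also gives $W(w)=-\kappa w^2+o(|w|^2)$ at $0$.

At infinity, let $Y_1=Y-\frac{ib}{s-1-p}(-iw)^{s-1}$. Then $\mathcal DY_1=O(|w|)$, so $(Y_1q^{-p/2})'=O(|w|^{-1-p})$ and $Y_1=O(\omega(|w|))$. The subtracted term cancels in $W$ because $b$ is real. Thus $|W(w)|\le C\omega(|w|)$.

**Step 3.** We have $q_\pm T_\pm'=p(x\pm c)T_\pm+x^s$. Therefore
$$
q_-^{p/2}\big(q_-^{-p/2}(T_--T_+)\big)'=\frac{2c\,[\,p(x^2-1)T_++2x^{s+1}]}{q_+q_-}>0.
$$
Positivity is clear for $x\ge1$. For $x<1$, it follows from $T_+\le2^px^{s+1}/(s+1)\le x^{s+1}$. Hence $T_--T_+>0$, and $T_--T_+\ge C^{-1}x^p$ for $x\ge2$.

**Step 4.** Lemma 2.1, with $w'\to0$ along the imaginary axis, gives
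$$
W(w)=\frac2\pi\sin\frac{\pi s}2\int_0^\infty\frac{w^2}{w^2-x^2}\,m(x)\,\frac{dx}x. \tag{4.5}
$$
For $\theta>0$, Step 3 shows that $W(ix)$ has the sign of $b$. Since $W(ix)\sim\kappa x^2$ at $0$, we get $b>0$. In all cases, then, $m\ge0$ and $m(x)\ge C^{-1}x^p$ for $x\ge2$. Formula (4.5) now yields $\Im W<0$ in $Q$ and $W(ix)\ge C^{-1}\omega(x)$. ∎

The density bounds hold on finite ranges of intensities, with a bounded error.

**Theorem 4.1.** Suppose that Assumption 2.3 and (4.1) hold. Let $L\in\mathbb R$ and $\mathcal N(R)=\int_{S(L)\cap[1,R]}d\sigma/\sigma$. There is $C$ such that, for all $R\ge1$,
$$
\frac{\log h(R)-s\log R}{2-s}-C\le\mathcal N(R)\le\frac{\log h(R)-p\log R}{s-p}+C. \tag{4.6}
$$
In particular, $d=\overline{\operatorname{dens}}\,S(L)$ satisfies (1.1).

*Proof.* **Upper bound.** We may assume $L\ge0$. Since $\mathcal M(s)=0$,
$$
G(x):=x^s\int_x^\infty k(v)v^{-1-s}dv=-x^s\int_0^xk(v)v^{-1-s}dv.
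$$
By Lemma 4.1, $G>0$. The asymptotics of $k$ at $0$ and $\infty$ then give $G\asymp\omega$.

We also have $k\le(s-p)G$. This is trivial for $x\le x_0$, and for $x>x_0$ it follows from $k(v)\ge k(x)(v/x)^p$, $v\ge x$. Thus $xG'=sG-k\ge pG$.

Let $F(\sigma)=\int G(\sigma|z|)\nu(dz)\asymp h(\sigma)$. Fubini's theorem, which applies because $k\le\omega$, gives
$$
\sigma_1^{-s}F(\sigma_1)-\sigma_2^{-s}F(\sigma_2)=\int_{\sigma_1}^{\sigma_2}\Psi(\sigma)\sigma^{-1-s}d\sigma.
$$
So $F$ is locally absolutely continuous, and $\sigma F'=sF-\Psi\ge pF$ a.e.

The function $F_1=F-L/s$ is positive for large $\sigma$. There, $\sigma F_1'/F_1\ge p$ a.e., and $\sigma F_1'/F_1\ge s$ a.e. on $S(L)$. Integration gives
$$
\log h(R)\ge p\log R+(s-p)\mathcal N(R)-C.
$$

**Lower bound.** Take $W$ from Lemma 4.2, or $W(w)=\frac12\log(1-w^2)$ if $p=\theta=0$. Put
$$
U(w)=1+|L|+\int W(|z|w)\,\nu(dz).
$$
Then $U$ is holomorphic in $Q$, $\Im U<0$ there, and $U(iR)\ge C^{-1}h(R)$. Thus $\eta=-\arg U$ takes values in $(0,\pi)$ and vanishes on the imaginary axis. We claim that its boundary values satisfy
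$$
\eta(\sigma)\le\pi s/2\quad\text{for a.e. }\sigma\notin S(L). \tag{4.7}
$$
For such $\sigma$ we have $1+|L|+\Psi(\sigma)>0$. If $(p,\theta)\neq(0,0)$, then $U$ is continuous on $\overline Q$. By (4.3), $U(\sigma)$ is a positive number plus a nonnegative multiple of $e^{-i\pi s/2}$, which proves (4.7). If $p=\theta=0$, then $s=1$, and (4.7) follows from $\Re U(\sigma e^{i\phi})\ge1+|L|+\Psi(\sigma)>0$.

Apply Lemma 2.1 to $\log U$:
$$
\log\frac{U(iR)}{U(i)}=\frac2\pi\int_0^\infty\Big(\frac{R^2}{R^2+\sigma^2}-\frac1{1+\sigma^2}\Big)\eta(\sigma)\frac{d\sigma}\sigma.
$$
The kernel differs from the indicator of $[1,R]$ by at most $2\log2$ in $L^1(d\sigma/\sigma)$. Using (4.7) off $S(L)$ and $\eta\le\pi$ on $S(L)$, we obtain
$$
\log h(R)\le s\log R+(2-s)\mathcal N(R)+C.
$$
This proves (4.6), and (1.1) follows from (2.3). ∎

## 5. Optimality of the density bounds

In this section, we realize every value in (1.1) by prescribing the growth of $\nu$ on a logarithmic scale. Assume (4.1) and fix $\delta>0$.

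Let $\Lambda:\mathbb R\to\mathbb R$ be continuous and piecewise linear, with slopes in $[p,2]$ that are at least $p+2\delta$ on $(-\infty,0)$. Let $E$ be a nonempty locally finite union of closed intervals on which the slopes lie in $[p+2\delta,2-2\delta]$. Define
$$
\nu(dz)=\tfrac12\mathbf 1_E(u)e^{\Lambda(u)}\frac{dz}{|z|},\qquad u=-\log|z|. \tag{5.1}
$$

**Lemma 5.1.** The measure (5.1) is a Lévy measure satisfying Assumption 2.3. There is $C=C(p,\theta,\delta)$ with the following property. Let $0\le a<\tau<b$ and $D=\min\{\tau-a,b-\tau\}\ge C$, and put
$$
P_-=e^{\Lambda(a)+p(\tau-a)},\qquad P_+=e^{\Lambda(b)-2(b-\tau)}.
$$

(i) If $[a,b]\subset E$ and $\Lambda$ has slope $\xi$ there, then
$$
\big|e^{-\Lambda(\tau)}\Psi(e^\tau)-\mathcal M(\xi)\big|\le C(1+\tau)e^{-\delta D}.
$$

(ii) If $(a,b)\cap E=\emptyset$ and $[a-1,a]\cup[b,b+1]\subset E$, then
$$
C^{-1}P_--CP_+\le\Psi(e^\tau)\le C(1+\tau)P_--C^{-1}P_+.
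$$

*Proof.* The function $e^{\Lambda(u)-2u}$ is nonincreasing, and $e^{\Lambda(u)-pu}$ is nondecreasing. On $E$, each is at most $(2\delta)^{-1}$ times the absolute value of its derivative. For $u<0$, the second is also at most $e^{\Lambda(0)+2\delta u}$. Hence
$$
\int_{E\cap(b,\infty)}e^{\Lambda(u)+2(\tau-u)}du\le CP_+,
$$
$$
\int_{E\cap(-\infty,a)}(1+\tau-u)e^{\Lambda(u)+p(\tau-u)}du\le C(1+\tau)P_-.
$$
These bounds give the integrability of $\nu$.

Now $\Psi(e^\tau)=\int_Ek(e^{\tau-u})e^{\Lambda(u)}du$. For large $v$,
$$
C^{-1}e^{pv}\le k(e^v)\le Cve^{pv},\qquad -k(e^{-v})\asymp e^{-2v}.
$$
So the range $u<a$ contributes a number in $[0,C(1+\tau)P_-]$, and the range $u>b$ contributes a number in $[-CP_+,0]$. In case (ii), the two unit intervals contribute at least $C^{-1}P_-$ and at most $-C^{-1}P_+$, respectively. This proves (ii).

In case (i), $P_\pm\le e^{\Lambda(\tau)-2\delta D}$. The interval $[a,b]$ contributes
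$$
e^{\Lambda(\tau)}\int_{\tau-b}^{\tau-a}k(e^v)e^{-\xi v}dv=e^{\Lambda(\tau)}\big(\mathcal M(\xi)+O(e^{-\delta D})\big).\qquad∎
$$

**Theorem 5.1.** Assume (4.1). Let $\beta\in[0,2]$, and let $d$ satisfy (1.1). There is a symmetric Lévy measure on $[-1,1]$ of index $\beta$ such that $S(L)$ has logarithmic density $d$ for every $L\in\mathbb R$.

*Proof.* If $\beta\le p$, then $d=0$, and any such measure of index $\beta$ works by Theorem 4.1.

Otherwise, $(\beta,d)$ lies in the trapezoid with vertices $(s,1)$, $(s,0)$, $(p,0)$, $(2,1)$. Write it as a convex combination of these points with weights $\varrho_1,\dots,\varrho_4$. Choose $\delta>0$ with $p+3\delta\le s\le2-3\delta$.

Divide $[0,\infty)$ into consecutive blocks. Block $j\ge1$ consists of four intervals of lengths $\varrho_1j+1,\dots,\varrho_4j+1$, on which $\Lambda$ has slopes
$$
s+\delta/j,\qquad s-\delta/j,\qquad p,\qquad 2.
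$$
Let $\Lambda(u)=2u$ for $u\le0$. Let $E$ be the union of the first two intervals of all blocks, and define $\nu$ by (5.1). Then $\Lambda(\tau)/\tau\to\beta$ and $\log\nu(|z|>e^{-\tau})=\Lambda(\tau)+O(\sqrt\tau)$. So $\nu$ has index $\beta$.

Let $j$ be large, and let $\tau$ lie in block $j$ at distance at least $\sqrt j$ from all endpoints of its intervals. Then $\tau=O(j^2)$ and $\Lambda(\tau)\ge j-1$.

Since $\mathcal M'(s)<0$, Lemma 5.1(i) shows that $e^{-\Lambda(\tau)}\Psi(e^\tau)$ is at most $-1/(Cj)$ in the first interval and at least $1/(Cj)$ in the second.

Apply Lemma 5.1(ii) to the union of the last two intervals. In the third, $P_-=e^{\Lambda(\tau)}$ and $P_+\le e^{\Lambda(\tau)-\sqrt j}$. In the fourth, the roles are reversed. So $e^{-\Lambda(\tau)}\Psi(e^\tau)$ is at least $1/C$ in the third interval and at most $-1/C$ in the fourth.

Because $e^{\Lambda(\tau)}/j\to\infty$, for large $j$ such a point $e^\tau$ belongs to $S(L)$ exactly when $\tau$ is in the first or fourth interval. The first $j$ blocks have length $j^2/2+O(j)$, and the excluded points have measure $O(j^{3/2})$. The density is therefore $\varrho_1+\varrho_4=d$. ∎

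## 6. Critical index for MSS (2.1) with a linear noise coefficient

In this section, we drop Assumption 2.2 and consider
$$
dy(t)=f(y(t))\,dt+\sigma Ay(t-)\,dZ_t. \tag{6.1}
$$
The angle $\theta$ is now an auxiliary parameter, shown as a subscript when needed.

**Theorem 6.1.** Let $0<p<1$, let Assumption 2.3 hold, and suppose that
$$
\beta>2-\frac{1-p}n.
$$
Let $A$ be invertible and diagonalizable over $\mathbb R$, and let $L_f\ge0$. There is a set of intensities of upper logarithmic density at least $1-n(2-\beta)/(1-p)$ on which (6.1) is both $p$th moment and almost surely exponentially stable, for every $f$ satisfying Assumption 2.1.

In particular, almost surely stabilizing intensities exist whenever $\beta>2-1/n$ and $Z_1$ has a finite moment of some positive order.

*Proof.* A linear change of coordinates only changes $L_f$, so let $A=\operatorname{diag}(b_1,\dots,b_n)$. Fix a small $\theta>0$, and put
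$$
S_\theta^*=\{\sigma:\Psi_\theta(\sigma|b_j|)<0\text{ for all }j\}.
$$
A fixed dilation changes the logarithmic measure of a set within $[1,R]$ by $O(1)$. The union bound and Theorem 4.1 therefore give
$$
\overline{\operatorname{dens}}\,S^*_\theta\ge1-\frac{n(2-\beta)}{2-s(p,\theta)}. \tag{6.2}
$$
We show that every sufficiently large $\sigma\in S_\theta^*$ stabilizes.

**Step 1: a margin.** The function $(k_\theta-k_0)/\omega$ is positive and bounded away from zero on every interval $(0,x_1]$. The function $k_\theta/\omega$ is bounded and tends to $1$ at infinity. Hence, for small $\varepsilon_0>0$, there is $\delta_0>0$ with
$$
k_0+\delta_0\omega\le(1+\varepsilon_0)k_\theta.
$$
Since $h(\sigma|b_j|)\asymp h(\sigma)$, there is $\delta>0$ such that
$$
\int K(b_j,|b_j|;\sigma z)\,\nu(dz)\le-3\delta h(\sigma)\qquad(\sigma\in S_\theta^*,\ 1\le j\le n). \tag{6.3}
$$

**Step 2: a Lyapunov function.** For $0<\varepsilon<1$, let
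$$
|y|_j^2=y_j^2+\varepsilon^2|y|^2,\qquad V(y)=\sum_j|y|_j^p\ge|y|^p.
$$
Let $a_j,\mu_j,r_j$ be the coefficients of Lemma 3.1 for $|\cdot|_j$ at a point $y\ne0$. Then $|a_j|\le2L_f/\varepsilon$ and $|\mu_j|\le r_j\le\|A\|$.

Because $p>0$, the ratio $K(\mu,r;x)/\omega(x)$ extends continuously to the compact set $\{|\mu|\le r\le\|A\|\}\times[0,\infty]$. Its values at $x=0$ and $x=\infty$ are $r^2-(2-p)\mu^2$ and $r^p$. It is thus uniformly continuous and bounded by some $C_A$.

If $|y_j|\ge\sqrt\varepsilon|y|$, then $|\mu_j-b_j|\le2\|A\|\varepsilon$ and $|r_j^2-b_j^2|\le\|A\|^2\varepsilon$. For small $\varepsilon$, independent of $\sigma$, (6.3) then gives
$$
\int K(\mu_j,r_j;\sigma z)\,\nu(dz)\le-2\delta h(\sigma).
$$
If $|y_j|<\sqrt\varepsilon|y|$, this integral is at most $C_Ah(\sigma)$, while $|y|_j^p\le(2\varepsilon)^{p/2}V(y)$.

Fix $\varepsilon$ so small that also $n(2\varepsilon)^{p/2}(C_A+2\delta)\le\delta$. Summing (3.2) over $j$, we find that the drift of $V(y(t))$ is at most $-\gamma V(y(t))$, where
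$$
\gamma=p\big(\delta h(\sigma)-2L_f/\varepsilon\big).
$$
This is positive for large $\sigma$. The process $e^{\gamma t}V(y(t))$ is a nonnegative local supermartingale. It is therefore bounded in mean and has almost surely bounded paths, which gives both kinds of stability.

Finally, take the union of these sets of intensities along a sequence $\theta\downarrow0$. The density bound follows from (6.2) and $s(p,\theta)\to1+p$. For the last assertion, choose $p$ small. ∎

The threshold cannot be lowered, even for Lévy measures comparable to the stable one.

**Theorem 6.2.** Let $0\le p<1$ and $p<\alpha<2-(1-p)/n$. There exist a positive definite diagonal matrix $A$, a constant $c_0>0$, and a symmetric Lévy measure with
$$
C^{-1}|z|^{-1-\alpha}\le\frac{\nu(dz)}{dz}\le C|z|^{-1-\alpha}\qquad(z\ne0)
$$
such that the following holds. For every $\sigma>0$, every $L_f\ge0$ and every $y_0$ with no zero coordinate, the solution of (6.1) with $f(y)=L_fy$ satisfies
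$$
\lambda_p\ge L_f+c_0\sigma^\alpha,
$$
almost surely if $p=0$.

*Proof.* Take $\theta=0$, so $s=1+p$. The measure $|z|^{-1-\alpha}dz$ has $\Psi(\sigma)=2\mathcal M(\alpha)\sigma^\alpha$. If $n=1$, then $\mathcal M(\alpha)>0$, and this measure works with $A=1$.

Let $n\ge2$. Choose $\xi$ with
$$
\max\{p,\ 2-n(2-\alpha)\}<\xi<\min\{\alpha,\ 1+p\}.
$$
Then $\mathcal M(\xi)>0$ and $\varrho=(2-\alpha)/(2-\xi)\in(1/n,1)$. For $T>0$, let
$$
E=[0,\varrho nT]+nT\mathbb Z.
$$
Let $\Lambda$ have slope $\xi$ on $E$ and slope $2$ elsewhere, and define $\nu$ by (5.1). The mean slope is $\alpha$. So $\Lambda(\tau)-\alpha\tau$ and $e^{-\alpha\tau}\Psi(e^\tau)$ both have period $nT$.

Let $I$ be the closed interval of length $T$ centred in $[0,\varrho nT]$. On $I$, the error in Lemma 5.1(i) is at most $C(1+nT)e^{-\delta(\varrho n-1)T/2}$, where $C$ and $\delta$ do not depend on $T$. Fix $T$ so that this is less than $\mathcal M(\xi)/2$. Then, for some $c_0>0$,
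$$
\Psi(e^\tau)\ge2c_0e^{\alpha\tau}\qquad(\tau\in I+nT\mathbb Z). \tag{6.4}
$$
Add $\varepsilon|z|^{-1-\alpha}dz$ to $\nu$, where $\varepsilon>0$ and $2\varepsilon|\mathcal M(\alpha)|\le c_0$. The new measure has the stated density bounds and satisfies (6.4) with $c_0$ in place of $2c_0$.

Set $A=\operatorname{diag}(1,e^T,\dots,e^{(n-1)T})$. For every $\sigma>0$, some $j\in\{0,\dots,n-1\}$ has $\log\sigma+jT\in I+nT\mathbb Z$. The corresponding coordinate solves a scalar linear equation. By Theorem 3.1, its exponent is $L_f+\Psi(\sigma e^{jT})\ge L_f+c_0\sigma^\alpha$. ∎

**Remark 6.1.** For exactly stable noise with $\alpha>1+p>1$, we have $S_\theta^*=(0,\infty)$ for small $\theta$. The proof of Theorem 6.1 then shows that the matrix of Theorem 6.2 stabilizes at every large intensity. So, for $1<\alpha<2-1/n$, multiplying the Lévy density by a factor bounded above and below can remove every stabilizing intensity.

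**Remark 6.2.** Given any $\alpha\in(1,2)$, take $p=0$ and $n>1/(2-\alpha)$ in the construction. By (6.4), the scalar equation $dy=\sigma y(t-)\,dZ_t$ is almost surely unstable for an unbounded set of $\sigma$. Hence no criterion of the form $\text{const}\cdot\sigma^\alpha>L_f$, as in [15, Remark 5.1], holds for all Lévy measures comparable to the stable one.

## 7. Numerical example

In this section, we change only the noise in the example of [15]. Consider $dy=By\,dt+\gamma Ay(t-)\,dZ_t$ with $y_0\ne0$ and
$$
A=\begin{pmatrix}7.7&0.1\\-0.1&7.7\end{pmatrix},\qquad B=\begin{pmatrix}0.5&0.1\\0.05&0.45\end{pmatrix}.
$$
For symmetric $1.5$-stable noise and $\gamma=1$, this system is shown in [15] to be almost surely exponentially stable. Take instead
$$
\nu=\sum_{j\in\mathbb Z}8000^j\big(\delta_{400^{-j}}+\delta_{-400^{-j}}\big).
$$
Then $\nu(|z|>r)\asymp r^{-3/2}$ for all $r>0$, so the index is again $1.5$.

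Here $\gamma A$ is $\sigma$ times a rotation, with $\sigma^2=59.3\gamma^2$ and $\tan\theta=1/77$. For $p=0$,
$$
\Psi(\sigma)=\sum_{j\in\mathbb Z}8000^j\log\big|1-400^{-2j}\sigma^2e^{2i\theta}\big|,\qquad \Psi(400\sigma)=8000\,\Psi(\sigma).
$$
Since $0.39|y|^2\le y^\top By\le0.56|y|^2$, formula (3.1) gives $\Psi+0.39\le\lambda_0\le\Psi+0.56$ a.s. Evaluating the series to two decimals gives the following values.

| $\gamma$ | terms $j\le0$ | terms $j\ge1$ | $\Psi$ | conclusion |
|---|---|---|---|---|
| $1$ | $4.07$ | $-3.12$ | $0.95$ | $\lambda_0>1.3$ |
| $2$ | $5.47$ | $-12.49$ | $-7.02$ | $\lambda_0<-6.4$ |

By scaling, for every integer $l\ge0$ the system is unstable at $\gamma=400^l$ and stable at $\gamma=2\cdot400^l$. Stability is thus gained and lost infinitely often as the noise grows. Here $s\approx1.0083$, and Theorem 4.1 guarantees a set of stabilizing intensities of upper logarithmic density at least $0.49$.
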